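\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\cE{\mathcal{E}}
\newcommand\tcE{\tilde{\mathcal{E}}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand\cR{\mathcal{R}}
\newcommand\cT{\mathcal{T}}
\newcommand\cU{\mathcal{U}}
\newcommand\bbP{\mathbb{P}}
\newcommand\hT{\hat{T}}
\newcommand\ta{\tilde{a}}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\myspan}{span}

\title[Optimal face spaces for mortar-based preconditioning]{Sharp Condition Numbers and Optimal Face Spaces for Mortar-based Preconditioning of High Order Simplicial Elements}
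\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mortar-based preconditioner of Kalchev and Vassilevski replaces continuity across faces by moment conditions. This paper determines how many moments are needed for elements of degree $p$ on shape-regular simplicial meshes in dimension $d=2,3$, each element being a subdomain. For the Laplacian and polynomial moments of degree $q<p$, the best condition number over all local bases and averaging weights has order $(1+\log\frac{p}{q+1})^2$ on triangles, but $(1+\log(p-q))^2$ on tetrahedra. If $m$ moments per face may be chosen freely, the best order is $(1+\frac{\log p}{1+m/p^{d-2}})^2$. No approximate inverse that is assembled element by element, up to a correction of rank $m$ per element, improves on this order. The lower bounds require a mild condition on the mesh. In particular, a bound uniform in $p$ requires of the order of $\log p$ moments per face in two dimensions and $p\log p$ in three. Explicit graded face spaces of this size give such a bound, even for arbitrary jumps of an elementwise constant coefficient.

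\smallskip
\noindent\textsc{Key words.} mortar method, auxiliary space, BDDC, high order, coarse space, element-by-element assembly, lower bounds

\smallskip
\noindent\textsc{Mathematics subject classification.} 65N30, 65N55, 65F08
\end{abstract}

\maketitle

\section{Introduction}

The preconditioner of Kalchev and Vassilevski \cite{KV} replaces a conforming finite element problem by a nonconforming one, in which the jump across each face only has to be orthogonal to a chosen \emph{face space}. The nonconforming problem is solved by local eliminations and a condensed system for the face moments, and its solution is made conforming by averaging. Everything is assembled element by element. The face space governs both the size of the condensed system and the quality of the preconditioner. The high order experiments in \cite{KV} use polynomial face spaces, and their iteration counts grow with the degree $p$. The dependence on $p$ is not analyzed there, and finding better face spaces, together with conditions that certify them, is left open.

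The same question arises for iterative substructuring in general. With discrete harmonic basis functions the preconditioner is a BDDC method \cite{Doh,MD}, and the established bound for nonoverlapping methods is $(1+\log p)^2$; see, e.g., \cite{BCMP,PW,Pav}, and \cite{Bica,SC} for tetrahedra. Logarithmic factors of this kind are known to be sharp for particular methods \cite{BCMP,BS}. They disappear when overlapping patch problems are solved \cite{SMPZ,BFKP,LZ}. They can also be removed by selecting constraints through local eigenvalue problems \cite{MS,SSM}, but this does not tell how many constraints will be selected.

The main contribution of this paper is the exact order of the trade-off between the number of constraints and the condition number. The setting is a scalar diffusion problem on a shape-regular simplicial mesh in dimension $d\in\{2,3\}$, with single elements as subdomains. Put
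\begin{equation}\label{eq:rates}
\Lambda(p,q)=
\begin{cases}
1+\log\dfrac{p}{q+1},& d=2,\\[2mm]
1+\log(p-q),& d=3,
\end{cases}
\qquad
\Gamma(p,m)=1+\frac{\log p}{1+m/p^{d-2}}.
\end{equation}
The following statements are for the Laplacian. The upper bounds extend to quasi-monotone elementwise constant coefficients.

First, polynomial moments of degree $q<p$ give a condition number $O(\Lambda(p,q)^2)$ when the averaging is done in a low-energy basis constructed here. No vertex or edge constraints are added. If the mesh has an interior vertex ($d=2$) or edge ($d=3$), no other local basis or choice of weights gives a smaller order (Theorem~\ref{thm:poly}). Thus, $q=\lfloor p/2\rfloor$ removes the logarithms on triangles. On tetrahedra it gives the same order as $q=0$, and the condition number stays bounded only if $p-q$ does.

Second, much smaller face spaces suffice. For every $m\ge1$ there are explicit face spaces of dimension at most $m$ with condition number $O(\Gamma(p,m)^2)$ (Theorem~\ref{thm:graded}). Their moments are taken on strips graded geometrically towards the boundary of the face. Once $m\ge2d(p+1)^{d-2}$, this bound holds for every discrete harmonic local basis and for arbitrary coefficient jumps between elements.

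Third, this trade-off cannot be improved by any method with the same locality. Suppose that the interior vertices ($d=2$) or edges ($d=3$) shared by at least four elements are comparable in number to the elements. Then every positive definite approximate inverse that is a sum of element matrices and a matrix of rank $m$ per element gives a condition number of at least $c\,\Gamma(p,m)^2$ (Theorem~\ref{thm:lower}). This covers two-level BDDC with elements as subdomains and any adaptive choice of constraints.

The upper bounds rest on a Hardy-type seminorm, in which every Legendre mode along an edge is cut off at its own distance from the edge. It is combined with the cut-off operators of Falk and Winther \cite{FW}. The setting differs from the experiments in \cite{KV}, which use agglomerated subdomains, nodal bases, a diagonal inner product on the faces, and an additional smoother. Here, moments are taken in $L^2$. Smoothers and agglomerates are addressed in Remarks~\ref{rem:smoother} and~\ref{rem:agg}.

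Section~\ref{sec:basics} fixes notation and Section~\ref{sec:prec} defines the preconditioner. Section~\ref{sec:analysis} bounds its condition number by a quantity computed on one reference element. Polynomial face spaces are treated in Section~\ref{sec:poly}, and graded ones, with the general lower bound, in Section~\ref{sec:opt}. Conclusions are given in Section~\ref{sec:concl}.

\section{Basics}\label{sec:basics}

\subsection{Mesh and model problem}

Let $\cT$ be a conforming shape-regular simplicial mesh of a bounded connected Lipschitz polyhedron $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, with $|\cT|$ elements. An \emph{entity} is a closed simplex of the mesh, of any dimension. It is \emph{interior} if it is not contained in $\partial\Omega$. \emph{Faces} have codimension one and \emph{ridges} have codimension two. The constants in $\lesssim$ and $\simeq$ depend only on the shape regularity, unless stated otherwise.

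Let $\cU\ne\{0\}$ be the space of continuous piecewise polynomials of degree at most $p$ that vanish on $\partial\Omega$. The stiffness matrix $A$ represents
\[
a(u,v)=\sum_{T\in\cT}\kappa_T\int_T\nabla u\cdot\nabla v,
\]
where the $\kappa_T$ are positive numbers. For a symmetric positive definite (SPD) matrix $B$, the ratio of the extreme eigenvalues of $B^{-1}A$ is denoted by $\cond(B^{-1}A)$.

Two elements $T,T'$ containing an interior entity $f$ can be joined by a chain of distinct elements containing $f$, in which consecutive elements share a face. Let $\chi\ge1$ be the smallest number such that the chain can always be chosen with $\kappa\ge\min(\kappa_T,\kappa_{T'})/\chi$ on its elements. This is the usual measure of quasi-monotonicity, cf.\ \cite{DSW}, and $\chi=1$ for the Laplacian.

\subsection{Local bases}

Let $\bbP_p(f)$ be the polynomials of degree at most $p$ on $f$, and $\bbP_p^0(f)$ those vanishing on the boundary of $f$; for a vertex, both spaces are $\mathbb{R}$. Consider a splitting $\cU=\bigoplus_f\cU_f$ over the interior entities, such that the members of $\cU_f$ vanish on every entity not containing $f$ and restriction to $f$ is a bijection from $\cU_f$ onto $\bbP_p^0(f)$. A union of bases of the $\cU_f$ is called a \emph{local basis}. Nodal, Bernstein, and hierarchical bases are of this type.

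The basis is \emph{harmonic} if each $\cU_f$ with $\dim f<d$ is $a$-orthogonal to all the bubble spaces $\cU_T$. Subtracting the projections onto the bubbles makes any local basis harmonic without changing its traces on the faces. A matrix is \emph{assembled} if its entries vanish for all pairs of basis functions whose entities do not lie in a common element. Equivalently, it is a sum of element matrices.

\subsection{Cut-off operators}

Let $\lambda_z$ be the hat function of the vertex $z$. For an entity $f$ with $\dim f<d$, put $\lambda_f=(\lambda_z)_{z\in f}$, $\rho_f=1-\sum_{z\in f}\lambda_z$, and
\[
V_f=\Big\{G(\lambda_f);\ G\text{ is a polynomial of degree at most }p\text{ divisible by }\prod_{z\in f}\lambda_z\Big\}.
\]
These functions vanish on every entity not containing $f$, so $V_f\subset\cU$ for interior $f$.

The same notation is used on the reference element $\hT$, which is a regular simplex. The symbols $\|\cdot\|_0$, $|\cdot|_1$, and $\|\cdot\|_1$ always refer to $L^2(\hT)$ and $H^1(\hT)$. Pulling back from an element of diameter $h$ scales the squared $H^1$ seminorm by a factor comparable to $h^{2-d}$. The pull-backs of a member of $V_f$ from different elements containing $f$ agree up to a symmetry of $\hT$. Two classical Hardy inequalities are used:
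\begin{equation}\label{eq:hardy}
\|v/\lambda_z\|_0\lesssim|v|_1\ \text{ if }v=0\text{ on }\{\lambda_z=0\},
\qquad
\|v/\rho_z\|_0\lesssim\|v\|_1\ \text{ if }d=3.
\end{equation}

\begin{lemma}[Falk and Winther]\label{lem:FW}
Let $f$ be a proper subsimplex of $\hT$ and let $v\in\bbP_p(\hT)$ satisfy $v|_f\in\bbP_p^0(f)$. There is $C_fv\in V_f$, equal to $v$ on $f$, such that
\[
\|C_fv\|_1+\|(v-C_fv)/\rho_f\|_0\lesssim\|v\|_1+\sum_{\emptyset\ne g\subsetneq f}\|v/\rho_g\|_0 ,
\]
where $g$ runs over subsimplices.
\end{lemma}

This is the operator in \cite[(4.1)]{FW} for the mesh consisting of $\hT$ alone. The algebraic properties are \cite[Lemmas 3.1, 3.2]{FW}, and the estimate collects \cite[Lemmas 3.3--3.5, 4.2]{FW}.

\section{The mortar-based preconditioner}\label{sec:prec}

For every interior face $F=T_+\cap T_-$, choose a face space $\cM_F\subset\bbP_p(F)$ containing the constants. The auxiliary space is
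\[
\tcE=\Big\{u=(u_T)\in\prod_{T\in\cT}\cU|_T;\ \ (u_{T_+}-u_{T_-})|_F\perp\cM_F\text{ in }L^2(F)\text{ for all interior }F\Big\}.
\]
It contains $\cU$. The elementwise extension $\ta$ of $a$ is positive definite on $\tcE$, since the face means are continuous.

Given a local basis, write $u_T=\sum_{f\subset T}u_{T,f}|_T$ with $u_{T,f}\in\cU_f$. By induction on $\dim f$, the component $u_{T,f}$ is determined by the trace of $u_T$ on $f$, through a rule that does not depend on $T$. \emph{Weights} are linear maps $D_{T,f}\colon\cU_f\to\cU_f$ with $\sum_{T\supset f}D_{T,f}=I$. They define the averaging operator
\[
\Pi\colon\tcE\to\cU,\qquad \Pi u=\sum_f\sum_{T\supset f}D_{T,f}\,u_{T,f},
\]
which is the identity on $\cU$. All upper bounds below use
\begin{equation}\label{eq:weights}
D_{T,f}=\frac{\kappa_T}{\sum_{T'\supset f}\kappa_{T'}}\,I .
\end{equation}
For the Laplacian, this is the arithmetic averaging of \cite{KV}. With $\tilde A$ the matrix of $\ta$ on $\tcE$, the preconditioner is the fictitious space operator
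\begin{equation}\label{eq:B}
B^{-1}=\Pi\tilde A^{-1}\Pi^T ;
\end{equation}
see \cite{KV,Xu}. The following facts are standard. Here, $\|\Pi\|$ is the operator norm with respect to $\ta$ and $a$.

\begin{lemma}\label{lem:basic}
\textup{(i)} The spectrum of $B^{-1}A$ lies in $[1,\|\Pi\|^2]$. If $p$ exceeds an absolute constant, then $\cond(B^{-1}A)=\|\Pi\|^2$.

\textup{(ii)} If $\dim\cM_F\le m$ for all $F$, then $B^{-1}$ is the sum of an assembled matrix and a matrix of rank at most $2m|\cT|$.
\end{lemma}

\begin{proof}
(i) It holds that $B^{-1}A=\Pi\Pi^*$, where $\Pi^*$ is the adjoint in the energy inner products. So the largest eigenvalue is $\|\Pi\|^2$. As $\ta(\Pi^*u,u)=a(u,u)$ for $u\in\cU$, all eigenvalues are at least one. If $u\in\cU$ is $\ta$-orthogonal to $\ker\Pi$, then $\Pi^*u=u$. Such a $u\neq0$ exists for large $p$, because $\dim\ker\Pi\le Cp^{d-1}|\cT|$ and $\dim\cU\ge\binom{p-1}{d}|\cT|$.

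(ii) Let $\tcE_T$ consist of the functions supported on $T$ whose traces are orthogonal to the face spaces. These subspaces of $\tcE$ are mutually $\ta$-orthogonal. Their orthogonal complement has dimension at most $\sum_F\dim\cM_F\le2m|\cT|$. Split $\tilde A^{-1}$ accordingly, and note that $\Pi\tcE_T\subset\bigoplus_{f\subset T}\cU_f$.
\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{A seminorm associated with a ridge}\label{ssec:ridge}

Let $e\subset F$ be a ridge and a face of $\hT$. Number the barycentric coordinates so that $e=\{\lambda_{d-1}=\lambda_d=0\}$ and $F=\{\lambda_d=0\}$. Introduce collapsed coordinates $y,\theta,s\in(0,1)$ by
\[
r=1-y,\quad \lambda_{d-1}=y(1-\theta),\quad\lambda_d=y\theta,
\qquad\lambda_0=r(1-s),\quad\lambda_1=rs\quad(d=3).
\]
For $d=2$ the variable $s$ is absent, and so are all terms involving it. Thus $y=\rho_e$, the face $F$ is $\{\theta=0\}$, the volume element is a constant multiple of $y\,r^{d-2}\dd y\dd\theta\dd s$, and
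\begin{equation}\label{eq:grad}
|\nabla v|^2\simeq|\partial_yv|^2+y^{-2}|\partial_\theta v|^2+r^{-2}|\partial_sv|^2 .
\end{equation}

Expand $v\in\bbP_p(\hT)$ as $v=\sum_{k=0}^pv_k(y,\theta)\,\ell_k(s)$, with the orthonormal Legendre polynomials $\ell_k$ on $(0,1)$. For $d=2$ there is only the term $v_0=v$. For $d=3$ and fixed $\theta$, $v$ is a polynomial in $(\lambda_0,\lambda_1)$, and its homogeneous part of degree $i$ is $r^i$ times a polynomial of degree at most $i$ in $s$. Hence, in both dimensions,
\[
v_k(\cdot,\theta)\in X_k:=\myspan\{r^i;\ k\le i\le p\},
\]
as in the construction of the Dubiner basis \cite{Dub}. The angular mean $\bar v_k=\int_0^1v_k\dd\theta$ and the coefficient $j_k=v_k(\cdot,0)$ of the trace $j=v|_F$ also belong to $X_k$. For an interval $J\subset(0,1)$, put
\[
W_k(J)=\int_J\int_0^1\big(y|\partial_yv_k|^2+y^{-1}|\partial_\theta v_k|^2+yv_k^2\big)r^{d-2}\dd\theta\dd y,\qquad W_k=W_k((0,1)).
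\]
By \eqref{eq:grad} and the Cauchy--Schwarz inequality, for every $\theta\in[0,1]$,
\begin{equation}\label{eq:W}
\sum_kW_k\lesssim\|v\|_1^2,\qquad
\int_J|v_k(y,\theta)-\bar v_k(y)|^2\,r^{d-2}\frac{\dd y}{y}\le W_k(J).
\end{equation}
The square of the seminorm is
\begin{equation}\label{eq:H}
\cH_e(v)=\sum_k\int_{\eps_k}^{1/2}\bar v_k^2\,\frac{\dd y}{y},\qquad
\eps_k=\frac1{(p+1)(p-k+1)} .
\end{equation}
It does not depend on the numbering of the coordinates. The length $\eps_k$ is the finest scale that $X_k$ resolves at $y=0$. For $d=3$ it ranges from about $p^{-2}$ to about $p^{-1}$.

\begin{lemma}\label{lem:H}
For $v\in\bbP_p(\hT)$,
\begin{enumerate}
\item[(i)] $\cH_e(v)\lesssim\|v/\rho_e\|_0^2$;
\item[(ii)] $\|v/\rho_e\|_0^2\lesssim\|v\|_1^2+\cH_e(v)$ if $v=0$ on $e$;
\item[(iii)] $\cH_e(v)\lesssim p^4\|v\|_0^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Jensen's inequality. For the other parts, let $\beta\ge0$ and let $P$ be a polynomial of degree at most $M$. Then
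\begin{equation}\label{eq:inv}
\int_0^1P^2r^\beta\dd y\le(M+1)(M+\beta+2)\int_0^1yP^2r^\beta\dd y .
\end{equation}
Indeed, the Gauss rule with $M+1$ nodes for the weight $r^\beta$ is exact for both integrals. Its nodes are the zeros of the Jacobi polynomial ${}_2F_1(-M-1,M+\beta+2;1;y)$. They are positive, and their reciprocals sum to $(M+1)(M+\beta+2)$.

(ii) Here $\bar v_k(0)=0$. For $k\ge1$, $\bar v_k'$ is $r^{k-1}$ times a polynomial of degree at most $p-k$, and $\bar v_0'$ has degree at most $p-1$. So \eqref{eq:inv} and $\eps_k\le1/2$ give
\[
\int_0^{\eps_k}\bar v_k^2\,\frac{\dd y}y\le\eps_k\int_0^{\eps_k}|\bar v_k'|^2\dd y\lesssim\int_0^1y|\bar v_k'|^2r^{d-2}\dd y\le W_k .
\]
The range $(\eps_k,1/2)$ is covered by $\cH_e(v)$, the range $(1/2,1)$ by $\|v\|_0^2$, and the difference $v_k-\bar v_k$ by \eqref{eq:W}.

(iii) Use $1/y\le(p+1)^2$ in \eqref{eq:H}, and then \eqref{eq:inv} with $M=p-k$ and $\beta=2k+d-2$.
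\end{proof}

The next lemma is the Poincar\'e inequality in the variable $\log y$.

\begin{lemma}\label{lem:log}
Let $(\sigma,2\sigma)\subset J=(y_0,y_1)\subset(0,1/2)$ with $y_0>0$, and let $\tau=\log(y_1/y_0)$. Let $\psi\lesssim1/\sigma$ be a probability density on $(\sigma,2\sigma)$. Then, with $w$ denoting either $\bar v_k$ or $j_k$,
\[
\int_J(\bar v_k^2+j_k^2)\frac{\dd y}y\lesssim\tau^2\,W_k(J)+\tau\Big(\int w\psi\dd y\Big)^2 .
\]
\end{lemma}

\begin{proof}
For $y,y'\in J$, it holds that $|\bar v_k(y)-\bar v_k(y')|^2\le\tau\int_Jt|\bar v_k'(t)|^2\dd t\le2\tau W_k(J)$. Average over $y'$ with the density $\psi$ and integrate against $\mathrm{d}y/y$. This proves the estimate with $\bar v_k$ on both sides. By \eqref{eq:W}, both $\int_J|j_k-\bar v_k|^2\dd y/y$ and $(\int(j_k-\bar v_k)\psi\dd y)^2$ are $O(W_k(J))$. Finally, $\tau\ge\log2$.
\end{proof}

Identify a mesh face $F$ affinely with a face of $\hT$. The quality of the face spaces is measured by
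\begin{equation}\label{eq:K}
K=\max_F\ \sup\Big\{\frac{\sum_{e\subset F}\cH_e(v)}{\|v\|_1^2};\ 0\ne v\in\bbP_p(\hT),\ v|_F\perp\cM_F\Big\}.
\end{equation}
Lemma~\ref{lem:log} with $\sigma=1/4$, $J=((p+1)^{-2},1/2)$, and $w=\bar v_k$ shows that always
\begin{equation}\label{eq:Kgeneral}
K\lesssim(1+\log p)^2 .
\end{equation}

\subsection{A low-energy basis}

The use of low-energy vertex and edge functions goes back to \cite{PW,Bica,SC}. The edge functions below minimize a norm that also contains $\cH_e$.

For $d=3$ and a vertex $z$, let $\phi_z=\lambda_z\,\eta(\lambda_z)\in V_z$, where $\eta$ minimizes $\int_0^1\eta(t)^2(1-t)^2\dd t$ among polynomials of degree less than $p$ with $\eta(1)=1$. Expansion in Jacobi polynomials shows that the minimum is the reciprocal of $\sum_{i<p}(2i+3)\binom{i+2}2^2\simeq p^6$. Thus $\|\phi_z\|_0^2\lesssim p^{-6}$. The Markov inequality $\|v\|_1\lesssim p^2\|v\|_0$ and Lemma~\ref{lem:H}(iii) give the first of the estimates
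\begin{equation}\label{eq:vertex}
\|\phi_z\|_1^2+\sum_e\cH_e(\phi_z)\lesssim p^{-2},\qquad
v(z)^2\lesssim p^2\|v\|_1^2\quad\text{for }v\in\bbP_p(\hT).
\end{equation}
The second one follows by applying $P(0)^2\le(p+1)^2\int_0^1P^2$ on the rays from $z$. This yields $v(z)^2\lesssim p^2\|v/\rho_z\|_0^2$, and \eqref{eq:hardy} applies.

For $d=3$, take $\cU_z=\myspan\{\phi_z\}$. For a ridge $e$, in either dimension, and $g\in\bbP_p^0(e)$, let $E_eg$ minimize $\|G\|_1^2+\cH_e(G)$ among all $G\in V_e$ equal to $g$ on $e$. The map $E_e$ is linear; take its range as $\cU_e$. For a face, take any subspace of $V_F$ that restricts bijectively onto $\bbP_p^0(F)$. Finally, make the basis harmonic. The result is called the \emph{low-energy basis}. Its traces are computed once on the reference element and do not depend on the face spaces.

The choice of basis is immaterial when the face spaces satisfy
\begin{equation}\label{eq:R}
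j\in\bbP_p(F),\ \ j\perp\cM_F\quad\Longrightarrow\quad j=0\text{ on }\partial F .
\end{equation}

\begin{lemma}\label{lem:face}
Let $u\in\tcE$, let $F=T_+\cap T_-$ be an interior face, and let $f\subset F$ be an interior entity. In the low-energy basis, $\delta_f=u_{T_+,f}-u_{T_-,f}$ satisfies
\[
|\delta_f|^2_{H^1(T)}\lesssim(1+K)\big(|u_{T_+}|^2_{H^1(T_+)}+|u_{T_-}|^2_{H^1(T_-)}\big)\qquad\text{for all }T\supset f .
\]
Under \eqref{eq:R}, this holds in every harmonic local basis, and $\delta_f=0$ unless $f=F$.
\end{lemma}

\begin{proof}
Pull back $u_{T_\pm}$ to $\hT$ by affine maps that agree on $F$, and let $v$ be the difference. Put $\|w\|_*^2=\|w\|_1^2+\sum_{e\subset F}\cH_e(w)$. The trace $v|_F$ is orthogonal to $\cM_F$ and has mean zero, so $\|v\|_*^2\lesssim(1+K)|v|_1^2$. A discrete harmonic function minimizes the energy among polynomials with its boundary values. Therefore, by scaling, it suffices to find a member of $V_f$ that has the same traces on the faces as $\delta_f$ and whose $H^1(\hT)$ norm is $O(\|v\|_*)$.

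\emph{Vertices, $d=3$.} The traces of $\delta_z$ are those of $v(z)\phi_z$, and $\|v(z)\phi_z\|_*\lesssim\|v\|_1$ by \eqref{eq:vertex}. Put $v'=v-\sum_{z\in F}v(z)\phi_z$ if $d=3$, and $v'=v$ if $d=2$. Then $\|v'\|_*\lesssim\|v\|_*$, and $v'|_e\in\bbP_p^0(e)$ for all ridges $e\subset F$.

\emph{Ridges.} The traces of $\delta_e$ are those of $G_e=E_e(v'|_e)$. Lemma~\ref{lem:FW} and \eqref{eq:hardy} give
\[
\|C_ev'\|_1+\|(v'-C_ev')/\rho_e\|_0\lesssim\|v'\|_1 .
\]
By Lemma~\ref{lem:H}(i), $\cH_e(C_ev')\lesssim\cH_e(v')+\|v'\|_1^2$. Since $C_ev'$ competes in the minimization defining $G_e$, it follows that $\|G_e\|_1^2+\cH_e(G_e)\lesssim\|v\|_*^2$. For another ridge $e'$, take a vertex $z$ of $e$ outside $e'$. Then $\rho_{e'}\ge\lambda_z$, and $\cH_{e'}(G_e)\lesssim\|G_e/\lambda_z\|_0^2\lesssim|G_e|_1^2$ by \eqref{eq:hardy}. Hence $\|G_e\|_*\lesssim\|v\|_*$. Note that $v(z)$ and $G_e$ vanish for entities in $\partial\Omega$.

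\emph{The face.} The polynomial $v''=v'-\sum_{e\subset F}G_e$ equals $\delta_F$ on $F$, vanishes on $\partial F$, and satisfies $\|v''\|_*\lesssim\|v\|_*$. Lemma~\ref{lem:H}(ii) and \eqref{eq:hardy} show that $\|v''/\rho_g\|_0\lesssim\|v\|_*$ for all $g\subsetneq F$. By Lemma~\ref{lem:FW}, $C_Fv''$ is the required function.

Under \eqref{eq:R}, $v$ already vanishes on $\partial F$. Only the last step is needed, with $v''=v$.
\end{proof}

\begin{theorem}[spectral equivalence]\label{thm:criterion}
With the weights \eqref{eq:weights} and the low-energy basis,
\[
\cond(B^{-1}A)\le\|\Pi\|^2\lesssim\chi\,(1+K).
\]
If \eqref{eq:R} holds on all interior faces, then $\|\Pi\|^2\lesssim1+K$ for these weights, every harmonic local basis, and all positive $\kappa_T$.
\end{theorem}

\begin{proof}
On an element $T$,
\[
\Pi u-u_T=\sum_{f\subset\partial T}\ \sum_{T'\supset f,\ T'\ne T}D_{T',f}(u_{T',f}-u_{T,f}),
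\]
and the scalar weights satisfy $\kappa_TD_{T',f}^2\le\min(\kappa_T,\kappa_{T'})$. Expand each difference along the chain in the definition of $\chi$, whose length is bounded, and apply Lemma~\ref{lem:face} to each link. This bounds $\kappa_T|\Pi u-u_T|_{H^1(T)}^2$ by $C\chi(1+K)$ times the energy of $u$ on the elements touching $T$. Sum over $T$ and use Lemma~\ref{lem:basic}(i). Under \eqref{eq:R}, the differences vanish unless $f$ is a face. The chain then consists of $T$ and $T'$ only, so $\chi$ does not enter.
\end{proof}

\begin{remark}\label{rem:smoother}
The upper bounds carry over to the additive and multiplicative preconditioners of \cite{KV}. If the smoother has an error operator $S$ that contracts the energy, the preconditioned operators are $I-S^*S+B^{-1}A$ and $I+S^*(B^{-1}A-I)S$. Both have their spectrum in $[1,1+\|\Pi\|^2]$. No lower bounds are claimed for these variants.
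\end{remark}

\section{Polynomial face spaces}\label{sec:poly}

In this section, $\cM_F=\bbP_q(F)$ with $0\le q<p$, and $n=p-q$.

\subsection{Upper bound}

\begin{lemma}\label{lem:Kpoly}
It holds that $K\lesssim\Lambda(p,q)^2$.
\end{lemma}

\begin{proof}
Let $j=v|_F\perp\bbP_q(F)$ and fix a ridge $e\subset F$. It suffices to find numbers $\sigma_k\le1/4$ such that
\begin{equation}\label{eq:goal}
\sum_k\int_{\sigma_k}^{1/2}j_k^2\,\frac{\dd y}y\lesssim\|v\|_1^2,\qquad\log\frac{\sigma_k}{\eps_k}\le C\Lambda(p,q).
\end{equation}
Indeed, the part of \eqref{eq:H} with $y>\sigma_k$ is then bounded through \eqref{eq:W}. If $\sigma_k>\eps_k$, the remaining part is bounded by Lemma~\ref{lem:log} with $J=(\eps_k,2\sigma_k)$, $\sigma=\sigma_k$, and $w=j_k$, since $(\int j_k\psi\dd y)^2\lesssim\int_{\sigma_k}^{2\sigma_k}j_k^2\dd y/y$.

\emph{Triangles.} Let $b=\lfloor q/2\rfloor+1$ and $\delta=b^{-2}$. With the Chebyshev polynomial $\mathsf T_b$, define
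\[
\omega(y)=\frac1{y+\delta}\Big(1-\frac{\mathsf T_b(1-2y)}{\mathsf T_b(1+2\delta)}\Big).
\]
This is a polynomial of degree $b-1$. As $\mathsf T_b(1+2\delta)\ge1+2\delta b^2=3$, it satisfies $2/3\le(y+\delta)\,\omega(y)\le4/3$ on $[0,1]$. Let $P$ be the $L^2(0,1)$ projection of $\bar v_0$ onto the polynomials of degree at most $b-1$. The Legendre differential equation gives
\[
b^2\int_0^1|\bar v_0-P|^2\dd y\le\int_0^1y(1-y)|\bar v_0'|^2\dd y\le W_0 .
\]
The degree of $P\omega$ is at most $q$, so $\int_0^1jP\omega\dd y=0$. Together with \eqref{eq:W}, this yields
\[
\int_0^1j^2\omega\dd y\le\int_0^1|j-P|^2\omega\dd y\lesssim\int_0^1|j-\bar v_0|^2\frac{\dd y}y+b^2\int_0^1|\bar v_0-P|^2\dd y\lesssim W_0 .
\]
Thus \eqref{eq:goal} holds with $\sigma_0=\delta/4$.

\emph{Tetrahedra.} In view of \eqref{eq:Kgeneral}, assume that $p\ge4$ and $n\le p/2$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and the norm of $L^2((0,1);r\dd y)$. The standard estimate for polynomial approximation of $H^{1/2}$ functions in $L^2$ (see \cite{Sch}) and the trace theorem give
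\begin{equation}\label{eq:L2}
p\sum_k\|j_k\|^2\simeq p\,\|j\|_{L^2(F)}^2\lesssim\frac p{q+1}\|j\|^2_{H^{1/2}(F)}\lesssim\|v\|_1^2 .
\end{equation}
This controls the range $y\ge1/p$ in \eqref{eq:goal}. For smaller $y$, it is used that $j_k$ is almost an eigenfunction of
\[
\cL_kw=-r^{-1}(yr^2w')'+k(k+1)r^{-1}w .
\]
This operator is symmetric on $X_k$, and
\[
\cL_kr^i=i(i+2)r^i-\big(i(i+1)-k(k+1)\big)r^{i-1}.
\]
It therefore preserves each space $\myspan\{r^k,\dots,r^i\}$. For $k\le i\le q$, the function $r^i\ell_k(s)$ belongs to $\bbP_q(F)$, so $(j_k,r^i)=0$. Consequently, $j_k$ is a combination of orthogonal eigenfunctions with eigenvalues $i(i+2)$, $q<i\le p$. It follows that
\begin{equation}\label{eq:quasi}
(p-k)(p+k+2)\,j_k=\big(\cL_k-k(k+2)\big)j_k+g_k,\qquad\|g_k\|\lesssim np\,\|j_k\|,
\end{equation}
where $g_k=(p(p+2)-\cL_k)j_k$.

Let $C_0\ge1$ be a constant, fixed below. Call $\sigma=2^{-i}/p$, $i\ge1$, \emph{admissible} if $\sigma\ge C_0n^2\eps_k$. If an admissible $\sigma$ exists, then $k<p$, and the factor on the left of \eqref{eq:quasi} is at least $1/(2\eps_k)$. Let $\psi(y)=\sigma^{-1}\psi_1(y/\sigma)$, where $\psi_1$ is a fixed smooth probability density with compact support in $(1,2)$. The zeroth order coefficient of $\cL_k-k(k+2)$ is $(k(k+2)y-k)/r$. On $(\sigma,2\sigma)$ it is $O(p)$, hence $O(1/\sigma)$. So
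\[
\big|\big(\cL_k-k(k+2)\big)(\psi/r)\big|\lesssim\sigma^{-2},\qquad\|\psi/r\|\lesssim\sigma^{-1/2}.
\]
Put $I_\sigma=\int_\sigma^{2\sigma}j_k^2\dd y/y$. Take the inner product of \eqref{eq:quasi} with $\psi/r$ and integrate by parts. Since $\int_\sigma^{2\sigma}|j_k|\dd y\lesssim\sigma I_\sigma^{1/2}$ and $p\,\eps_k\le1$, this gives
\[
\Big(\int j_k\psi\dd y\Big)^2\lesssim\Big(\frac{\eps_k}\sigma\Big)^2I_\sigma+\frac{n^2\eps_k}\sigma\,p\|j_k\|^2 .
\]
Insert this into Lemma~\ref{lem:log} with $J=(\sigma,2\sigma)$. If $C_0$ is a sufficiently large absolute constant, the term with $I_\sigma$ is absorbed, and
\[
I_\sigma\lesssim W_k((\sigma,2\sigma))+\frac{n^2\eps_k}\sigma\,p\|j_k\|^2 .
\]
Let $\sigma_k$ be the smallest admissible number, or $1/p$ if there is none. In both cases $\sigma_k\le2C_0n^2\eps_k$. Summing the geometric series over the admissible $\sigma$ gives
\[
\int_{\sigma_k}^{1/2}j_k^2\,\frac{\dd y}y\lesssim W_k+p\|j_k\|^2 .
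\]
Now \eqref{eq:W} and \eqref{eq:L2} imply \eqref{eq:goal}.
\end{proof}

\subsection{Lower bound}

All faces containing a ridge $e$ are parametrized by $\lambda_e$, that is, by $(y,s)$. So traces on different such faces can be compared. For functions of $(y,s)$, put
\[
\cN(G,G')=\iint GG'\,r^{d-2}\,\frac{\dd y}y\dd s,\qquad\cN(G)=\cN(G,G).
\]
If $F$ and $F'$ are the two faces of $\hT$ containing $e$, then integration in $\theta$ gives
\begin{equation}\label{eq:pair}
\cN(w|_F-w|_{F'})\lesssim|w|_1^2\qquad\text{for }w\in\bbP_p(\hT).
\end{equation}

Let $V_e^0$ consist of the members of $V_e$ that vanish on $e$. They vanish on all ridges. The lower bounds come from $G\in V_e^0$ for which $\cN(G)$ is much larger than $|G|_1^2$. As in \cite{BCMP,BS}, these functions vary slowly on a logarithmic scale.

Let $L_l$ be the Legendre polynomial of degree $l$ on $(0,1)$ with $L_l(0)=1$. For $k\ge1$, let $h_k$ be $L_{k+1}-L_{k-1}$ normalized in $L^2(0,1)$. It vanishes at both endpoints, and $h_k'$ is a multiple of $L_k$ of norm $O(k)$. For $d=3$, consider
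\begin{equation}\label{eq:G}
G=\sum_kr^{k+1}h_k(s)P_k(y),\qquad\deg P_k\le p-k-1,\quad P_k(0)=0,
\end{equation}
where any two indices differ by at least three. Then $G\in V_e^0$. The $h_k$ are orthogonal, and so are their derivatives. Hence, by \eqref{eq:grad},
\begin{equation}\label{eq:Gnorms}
|G|_1^2\lesssim\sum_k\int_0^1y\big(|P_k'|^2+k^2P_k^2\big)r^{2k}\dd y,\qquad
\cN(G)=\sum_k\int_0^1P_k^2\,r^{2k+3}\frac{\dd y}y .
\end{equation}

\begin{lemma}\label{lem:test}
If $\Lambda(p,q)$ exceeds an absolute constant, there is a nonzero $G\in V_e^0$ with $G|_F\perp\bbP_q(F)$ and $\cN(G)\gtrsim\Lambda(p,q)^2|G|_1^2$.
\end{lemma}

\begin{proof}
Two families of polynomials $\xi_l$ are used; see \cite{Sze} for the classical identities.

For $d=2$, let $Q=q+2$, $R=p/Q$, $\nu=2$, and $\xi_l=\frac12(L_{l-1}+L_l)$. Then $\xi_l(t)=(1-t)P_{l-1}^{(0,1)}(1-2t)$ and $(1-t)(t\xi_l')'+l^2\xi_l=0$. Thus $\int_0^1t\,\xi_l'\xi_{l'}'\dd t=\frac l2\delta_{ll'}$.

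For $d=3$, let $Q=1$, $R=n-3$, $\nu=1$, and let $\xi_l$ be the Laguerre polynomials. They are orthonormal for $e^{-t}\dd t$, and $\int_0^\infty t\,\xi_l'\xi_{l'}'e^{-t}\dd t=l\,\delta_{ll'}$.

In both cases $R$ is large and $\log R\simeq\Lambda(p,q)$. Moreover, $\xi_l(0)=1$, $\xi_l'(0)=-l^\nu$, and all zeros of $\xi_l$ are positive. Writing $\xi_l$ as a product of linear factors shows that $\xi_l(t)\ge1-l^\nu t$ for $0\le t\le l^{-\nu}$. Let $I_1$ and $I_2$ be the sets of integers in $[Q,QR^{1/3}]$ and $[QR^{2/3},QR]$. Define
\[
S_i=\sum_{l\in I_i}\frac1l\simeq\log R,\qquad
\varphi_i=\frac1{S_i}\sum_{l\in I_i}\frac{\xi_l}l,\qquad
\varphi=\varphi_1-\varphi_2=\sum_lc_l\xi_l .
\]
Then $\varphi(0)=0$ and $\sum_llc_l^2\simeq1/\log R$. On $J=\big((QR^{2/3})^{-\nu},\frac12(QR^{1/3})^{-\nu}\big)$, it holds that $\varphi_1\ge1/2$. By the orthogonality of the Legendre or Laguerre polynomials,
\[
\int_0^1\varphi_2^2\dd t\lesssim\sum_{l\in I_2}l^{-\nu-1}\lesssim(QR^{2/3})^{-\nu},
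\qquad\text{so}\qquad\int_J\varphi_2^2\,\frac{\dd t}t\lesssim1 .
\]
Therefore $\int_0^1\varphi^2\dd t/t\gtrsim\log R$.

For $d=2$, take $G=\varphi(y)$. It vanishes at $y=0$ and $y=1$ and involves only $L_{q+1},\dots,L_p$. Also, $|G|_1^2\simeq\sum_llc_l^2$, which proves the claim.

For $d=3$, take the single term $k=q+2$ in \eqref{eq:G}, with $P_k(y)=\varphi(2ky)$ of degree $n-3=p-k-1$. Since $h_k$ is orthogonal to the polynomials of degree at most $q$ in $s$, it holds that $G|_F\perp\bbP_q(F)$. Use \eqref{eq:Gnorms}, noting that $r^{2k}\le e^{-2ky}$ and that $r^{2k+3}\gtrsim1$ for $2ky\le1$. This gives $\cN(G)\gtrsim\log R$ and
\[
|G|_1^2\lesssim\int_0^\infty t\big(|\varphi'|^2+\varphi^2\big)e^{-t}\dd t\lesssim\sum_llc_l^2 .
\]
The last step uses $t\xi_l=(2l+1)\xi_l-(l+1)\xi_{l+1}-l\xi_{l-1}$.
\end{proof}

\begin{theorem}[polynomial face spaces]\label{thm:poly}
Let $\cM_F=\bbP_q(F)$ with $0\le q<p$.

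\textup{(i)} With the weights \eqref{eq:weights} and the low-energy basis, $\cond(B^{-1}A)\lesssim\chi\,\Lambda(p,q)^2$.

\textup{(ii)} If $\kappa\equiv1$ and the mesh has an interior ridge, then $\cond(B^{-1}A)\gtrsim\Lambda(p,q)^2$ for every local basis and all weights.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:criterion} and Lemma~\ref{lem:Kpoly}.

In (ii), it may be assumed that $\Lambda(p,q)$, and hence $p$, is large, since a condition number is at least one. Let $F=T_+\cap T_-$ contain the interior ridge $e$, and take $G$ from Lemma~\ref{lem:test}. Let $u_\pm$ equal $G$ on $T_\pm$ and zero on all other elements. Its jumps are $\pm G$ on two faces containing $e$ and zero elsewhere, so $u_\pm\in\tcE$.

All vertex and ridge components of $u_\pm$ vanish. Hence $\Pi u_\pm$ vanishes on every face that does not belong to $T_\pm$, in particular on the second face of $T_\mp$ containing $e$. Moreover, $\Pi u_++\Pi u_-=G$ on $F$, because $D_{T_+,F}+D_{T_-,F}=I$. With $h$ the diameter of $F$, \eqref{eq:pair} on $T_-$ and on $T_+$ gives
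\[
h^{d-2}\cN(G)\lesssim|\Pi u_+|^2_{H^1(T_-)}+|\Pi u_-|^2_{H^1(T_+)}\lesssim\|\Pi\|^2h^{d-2}|G|_1^2 .
\]
Lemmas~\ref{lem:test} and~\ref{lem:basic}(i) complete the proof.
\end{proof}

\begin{remark}
For $q=p-1$, $\tcE$ is the Crouzeix--Raviart space of degree $p$, with the boundary condition imposed strongly. For the Laplacian, the proof of (i) shows that arithmetic averaging of the coefficients in the low-energy basis projects this space onto the conforming one with a bound independent of $p$.
\end{remark}

\section{Optimal face spaces}\label{sec:opt}

\subsection{Graded face spaces}

By Lemma~\ref{lem:log}, only the largest logarithmic gap between scales at which the jump has a vanishing mean matters. This suggests spreading the moments evenly in $\log y$. For an integer $\mu\ge1$, put
\[
\tau=\log2+\frac{2\log(p+1)}\mu,\qquad y_i=\tfrac12e^{-i\tau},\quad0\le i\le\mu .
\]
Let $\cM_F^\mu$ be the orthogonal complement, in $\bbP_p(F)$, of the space of all $j\in\bbP_p^0(F)$ that have mean zero and satisfy
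\begin{equation}\label{eq:graded}
\int_{y_i}^{2y_i}j_k\dd y=0\qquad\text{for }1\le i\le\mu,\text{ all }k,\text{ and all ridges }e\subset F .
\end{equation}
Here, $j_k$ is the coefficient from Section~\ref{ssec:ridge} for the ridge $e$. For $\mu=0$, omit \eqref{eq:graded}. These spaces contain the constants and satisfy \eqref{eq:R}. Counting the conditions gives
\[
\dim\cM_F^\mu\le(\mu+2)\,m_0,\qquad m_0=d(p+1)^{d-2}.
\]

\begin{theorem}[graded face spaces]\label{thm:graded}
Let $m\ge1$ and use the weights \eqref{eq:weights}.

\textup{(i)} If $m\ge2m_0$, the spaces $\cM_F^\mu$ with $\mu=\lfloor m/m_0\rfloor-2$ have dimension at most $m$. They give $\cond(B^{-1}A)\lesssim\Gamma(p,m)^2$ for every harmonic local basis and all positive $\kappa_T$.

\textup{(ii)} If $m<2m_0$, the constants give $\cond(B^{-1}A)\lesssim\chi\,\Gamma(p,m)^2$ in the low-energy basis.
\end{theorem}

\begin{proof}
If $m<3m_0$, then $\Gamma(p,m)\simeq1+\log p$, and both claims follow from Theorem~\ref{thm:criterion} and \eqref{eq:Kgeneral}. Otherwise, $\mu\ge1$ and $\tau\simeq\Gamma(p,m)$. Let $v|_F\perp\cM_F^\mu$. Apply Lemma~\ref{lem:log} on $J_i=(y_i,y_{i-1})$, with $w=j_k$ and the uniform density on $(y_i,2y_i)$. By \eqref{eq:graded},
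\[
\int_{J_i}\bar v_k^2\,\frac{\dd y}y\lesssim\tau^2W_k(J_i).
\]
Since $y_\mu\le\eps_k$ for all $k$, summation over $i$ and $k$ gives $K\lesssim\tau^2$. Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{remark}
For $\mu\simeq1+\log p$, the condition number is bounded independently of the mesh size, the degree, and the coefficient. The constraints enforcing \eqref{eq:R} on neighboring faces are linearly dependent, which does not affect \eqref{eq:B}. They can be imposed by sharing the vertex and ridge unknowns, as in BDDC. For $d=3$, the local matrices of the condensed problem then have $O(p^2\log^2p)$ entries, asymptotically fewer than the number of unknowns in an element.
\end{remark}

\subsection{A lower bound for all element-by-element preconditioners}

A large space of test functions is needed first.

\begin{lemma}\label{lem:space}
Let $p$ exceed an absolute constant, and let $\mu$ be an integer with $1\le\mu\le\frac12\log p$. There is a subspace $Z\subset V_e^0$ with $\dim Z\gtrsim\mu\,p^{d-2}$ on which $\cN(G)\gtrsim(\mu^{-1}\log p)^2|G|_1^2$.
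\end{lemma}

\begin{proof}
Put $\tau=(\log p)/(2\mu)\ge1$ and $x=-\log(py)$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$, and let $\zeta_i(y)=\zeta(x/\tau-i)$ for $0\le i<\mu$. These functions have disjoint supports in $(p^{-3/2},p^{-1})$. For $w=\sum_ic_i\zeta_i$,
\begin{equation}\label{eq:bumps}
\int_0^{1/p}w^2\,\frac{\dd y}y\gtrsim\tau|c|^2,\qquad
\int_0^1y\big(|w'|^2+p^2w^2\big)\dd y\lesssim\frac{|c|^2}\tau .
\end{equation}
Both follow by passing to the variable $x$. For the last term, note that it equals $\int_0^\infty w^2e^{-2x}\dd x$ and that $w^2\le x\int_0^\infty|\partial_xw|^2\dd x$.

Next, the $\zeta_i$ are replaced by polynomials. The even periodic function $t\mapsto\zeta_i(\sin^2(t/2))$ vanishes for $|t|\le p^{-3/4}$, and its derivative of order $24$ is $O(p^{18})$. So its $l$-th cosine coefficient is $O(p^{18}l^{-24})$. For $y=\sin^2(t/2)$, the function $\cos lt$ is the polynomial $\mathsf T_l(1-2y)$, whose derivative is at most $2l^2$ in modulus. Truncate the series at degree $\lfloor p/2\rfloor$ and subtract the value at $y=0$. This gives a polynomial $\tilde\zeta_i$ with $\tilde\zeta_i(0)=0$ and $\|\tilde\zeta_i-\zeta_i\|_{C^1[0,1]}\lesssim p^{-3}$. For the error $\sum_ic_i(\tilde\zeta_i-\zeta_i)$, both integrals in \eqref{eq:bumps} are $O(\mu p^{-4}|c|^2)$. Therefore, for large $p$, \eqref{eq:bumps} also holds for $w=\sum_ic_i\tilde\zeta_i$. In particular, the span $Y$ of the $\tilde\zeta_i$ has dimension $\mu$.

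For $d=2$, let $Z=rY$. For $d=3$, let $Z$ consist of the functions \eqref{eq:G} with $P_k\in Y$, where $k$ runs over the positive multiples of three with $k+1\le p/2$. As $r^{2k+3}\gtrsim1$ for $y\le1/p$, the claim follows from \eqref{eq:bumps} together with \eqref{eq:grad} or \eqref{eq:Gnorms}.
\end{proof}

\begin{theorem}[optimality]\label{thm:lower}
Let $\kappa\equiv1$. Assume that, for some $\gamma>0$, at least $\gamma|\cT|$ interior ridges belong to four or more elements. In any local basis, let $B^{-1}$ be any SPD matrix of the form
\[
B^{-1}=B_1+B_0,\qquad B_1\text{ assembled},\qquad\rank B_0\le m|\cT|,
\]
where $m\ge0$. Then $\cond(B^{-1}A)\ge c\,\Gamma(p,m)^2$, where $c>0$ depends only on $\gamma$ and the shape regularity.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\gamma$. Among the ridges in the assumption, select a set $\cR$ with $|\cR|\gtrsim|\cT|$ such that no element contains two of them. The elements around $e\in\cR$ form a cycle of length at least four. So there are faces $F_e,F_e'\supset e$ that do not lie in a common element. Let $\alpha_e=(\operatorname{diam}F_e)^{d-2}$.

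Put $\mu=\lceil C_1(1+m/p^{d-2})\rceil$, with $C_1$ fixed below. If $p$ is small or $\mu>\frac12\log p$, then $\Gamma(p,m)$ is bounded and there is nothing to prove. Otherwise, let $Z$ be the space of Lemma~\ref{lem:space}. For a family $(G_e)_{e\in\cR}$ of members of $Z$, define functionals on $\cU$ by
\[
g(w)=\sum_{e\in\cR}\alpha_e\,\cN(G_e,w|_{F_e}),\qquad
g'(w)=\sum_{e\in\cR}\alpha_e\,\cN(G_e,w|_{F_e'}).
\]
The integrals converge because $G_e$ vanishes on $e$. Identify $g$ and $g'$ with their vectors of values on the basis.

Impose the following linear conditions on the family. For each $e$, require $\cN(G_e,w|_{F_e})=0$ for all basis functions $w$ belonging to entities in $\partial F_e$, and likewise for $F_e'$. These are at most $6p^{d-2}|\cR|$ conditions. Also require $B_0g=0$, which adds at most $m|\cT|$ conditions. The space of families has dimension $|\cR|\dim Z\gtrsim\mu\,p^{d-2}|\cR|$. So a nonzero solution exists if $C_1$ is large enough. Put $N=\sum_e\alpha_e\cN(G_e)>0$.

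The vector $g$ is now supported on the basis functions belonging to the faces $F_e$, and $g'$ on those belonging to the faces $F_e'$. No element has a face of each kind. Hence $g'^TB_1g=0$, and so $g'^TB^{-1}g=0$. With the extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ of $B^{-1}A$, this gives
\begin{equation}\label{eq:chain}
\begin{split}
\lambda_{\min}\,g^TA^{-1}g\le g^TB^{-1}g&\le(g-g')^TB^{-1}(g-g')\\
&\le\lambda_{\max}\,(g-g')^TA^{-1}(g-g').
\end{split}
\end{equation}

Apply \eqref{eq:pair} to the boundedly many elements between $F_e$ and $F_e'$, and use the Cauchy--Schwarz inequality. This shows that $|g(w)-g'(w)|^2\lesssim N\,a(w,w)$ for all $w\in\cU$. So the right side of \eqref{eq:chain} is $O(\lambda_{\max}N)$. For the left side, take $u=\sum_eG_e(\lambda_e)\in\cU$. Then $g(u)=N$, while $a(u,u)\lesssim(\mu/\log p)^2N$ by Lemma~\ref{lem:space}. Thus
\[
g^TA^{-1}g\ge\frac{g(u)^2}{a(u,u)}\gtrsim\Big(\frac{\log p}\mu\Big)^2N .
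\]
Consequently, $\lambda_{\max}/\lambda_{\min}\gtrsim(\mu^{-1}\log p)^2\gtrsim\Gamma(p,m)^2$.
\end{proof}

The assumption holds with $\gamma=1/8$ for the Freudenthal triangulations of a square or a cube with at least two cells in each direction. By Lemma~\ref{lem:basic}(ii) and $\Gamma(p,2m)\simeq\Gamma(p,m)$, Theorem~\ref{thm:lower} applies to \eqref{eq:B} for all face spaces of dimension at most $m$, all local bases, and all weights. Hence Theorem~\ref{thm:graded} is sharp for every $m$ on such meshes. The lower bound also applies to two-level BDDC on the elements with arbitrary primal constraints, since in the harmonic basis it splits in the same way.

\begin{remark}\label{rem:agg}
Both results have versions for agglomerates. If $\cM_F^\mu$ and the face weights \eqref{eq:weights} are used on every fine face between two agglomerates, the auxiliary space is a subspace of $\tcE$ and the averaging is the restriction of $\Pi$. So the bound of Theorem~\ref{thm:graded}(i) persists. In Theorem~\ref{thm:lower}, $B_1$ may be assembled from agglomerates of bounded size, provided that $\gamma|\cT|$ interior ridges have two faces not lying in a common agglomerate. The proof is unchanged once $\cR$ is selected so that no agglomerate contains two of its members. The constant then also depends on the size of the agglomerates.
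\end{remark}

\section{Conclusions}\label{sec:concl}

For simplicial elements used as subdomains, the dependence of the mortar-based preconditioner on the polynomial degree has been determined up to constants, both for polynomial face spaces and for the best face spaces of a given dimension. A uniform bound with polynomial moments needs a fixed fraction of the face unknowns in two dimensions, and all but $O(p)$ of them in three. Graded moments need only $O(\log p)$ and $O(p\log p)$, respectively, and tolerate arbitrary jumps between elements. Under the mesh condition of Theorem~\ref{thm:lower}, no element-by-element preconditioner achieves a uniform bound with a coarse problem of smaller order. The condensed problem has been assumed to be solved exactly. Its iterative solution, the sharp dependence on the size of large agglomerates, and coefficients that jump inside elements are not treated here.

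\end{document}
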